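\documentclass[11pt]{article}
\usepackage{amsfonts, amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\def\bar{\overline}
\numberwithin{equation}{section}

\begin{document}

\title{Bounded optimal controls and regularity of multipliers for semilinear parabolic problems with a degenerate mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study optimal control of the equation $y_t+Ay+f(y)=u$ under the mixed constraint $y+b(x,t)u\le\psi$, where $b\ge0$ is allowed to vanish. Let $b$ be of class $C^2$ and let $A$ have $C^1$ coefficients. Suppose that $b_t+Ab>-1$ at every zero of $b$. We prove that an optimal control exists in $L^\infty$, provided $\psi$ is compatible with the equation and the cost is strongly convex in $u$ and satisfies growth conditions. Moreover, the multipliers are unique, the adjoint state is bounded, and first and second-order necessary conditions hold. Conversely, if the inequality fails at a single interior zero of $b$, then some strictly feasible linear-quadratic problem with continuous data has no locally optimal control in $L^\infty$. For the heat equation in the unit ball of $\mathbb R^N$, $N=2,3$, and $b=\kappa|x|^2$, the threshold is $\kappa=1/(2N)$, even if the target is Lipschitz and $\psi$ is of class $C^2$.}

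\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain whose boundary $\Gamma$ is of class $C^2$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. We look for a control $u\in L^\infty(Q)$ and a state $y$ solving
\begin{align}
&J(y,u):=\int_Q L(x,t,y(x,t),u(x,t))\,dxdt\to\inf \label{P1}\\
&{\rm s.t.}\notag\\
&\frac{\partial y}{\partial t}+Ay+f(y)=u\quad\text{in } Q,\label{P2}\\
&y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\quad\text{in }\Omega,\label{P3}\\
&g(x,t,y,u):=y+b(x,t)u-\psi(x,t)\le0\quad\text{a.e. in } Q.\label{P4}
\end{align}
Here $Ay=-\sum_{i,j=1}^ND_j(a_{ij}(x)D_iy)$, $y_0\in H^1_0(\Omega)\cap C(\bar\Omega)$, $b,\psi\in C(\bar Q)$ and $b\ge0$. The constraint degenerates on the set
$$
Z:=\{(x,t)\in\bar Q:\ b(x,t)=0\},
$$
where it no longer contains the control.

The regularity theory of mixed constraints for partial differential equations rests on the assumption that $g_u$ stays away from zero; see \cite{BT}, \cite{NT} and \cite{RT}. Khanh and Kien \cite{KK} treated \eqref{P1}--\eqref{P3} with a general nonlinear constraint $g\le0$ in dimensions two and three. From $1/g_u\in L^\infty(Q)$ they obtained unique bounded multipliers and second-order optimality conditions. With a positive lower bound for $g_u$ and further assumptions on the data, they also obtained H\"older continuity. The hypothesis $1/g_u\in L^\infty$ is kept in the recent extension to an infinite horizon \cite{Khanh}.

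The opposite case $b\equiv0$ is a pure state constraint. Improved regularity of optimal controls and multipliers in this case is due to Casas, Mateos and Vexler \cite{CMV} for elliptic equations and to Christof and Vexler \cite{CV} for parabolic equations; see also \cite{CMR}. Constraints whose control derivative vanishes at some points only are called nonregular. For ordinary differential equations, necessary conditions under such constraints go back to Dubovitskii and Milyutin; see \cite{BC} and \cite{DO}. These conditions start from a given bounded optimal control.

This paper asks \emph{in which way $g_u=b$ may vanish if the problem is to remain solvable in $L^\infty(Q)$}. One might expect the answer to be an integrability condition on $1/b$. We show that, for smooth $b$, it is the pointwise inequality
\begin{equation}\label{crit}
\frac{\partial b}{\partial t}+Ab>-1\quad\text{on } Z.
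\end{equation}
More precisely, let $b\in C^2(\bar Q)$ and $a_{ij}\in C^1(\bar\Omega)$.
\begin{itemize}
\item Suppose that \eqref{crit} holds, that $f'$ and $\psi_t+A\psi$ are bounded from below, and that $\psi$ exceeds the initial and boundary values wherever $b=0$. If $L$ is smooth in $(y,u)$, strongly convex in $u$ and has suitable growth, then a bounded optimal control exists, and allowing controls in $L^2(Q)$ does not change the set of solutions (Theorem \ref{T-exist}). Each locally optimal solution has a unique adjoint state $\varphi$ and a unique multiplier $e$, and both $\varphi$ and $g_ue$ are bounded (Theorem \ref{T-KKT}).
\item If \eqref{crit} fails at one point of $Z\cap Q$, then there are continuous data for which a linear-quadratic problem of this class has no locally optimal solution (Theorem \ref{T-nec}).
\end{itemize}
So \eqref{crit} is necessary and sufficient for solvability for all such data when $Z\subset Q$, and also when $b$ is independent of $t$ and positive on $\Gamma$ (Corollary \ref{C-iff}). No assumption is made on the size or shape of $Z$. The first item also holds for measurable $a_{ij}$ under a weak form of \eqref{crit}.

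Every constant $b\ge0$ satisfies \eqref{crit}, so the condition is invisible in the two classical cases, and we have not found it in the literature. It shows that slow vanishing is harmful and fast vanishing is not. For the heat equation in the unit ball of $\mathbb R^2$ or $\mathbb R^3$, the coefficient $b=|x|^3$ is admissible. In contrast, solvability can fail for $b=1/(1-\log|x|)$, although $1/b$ belongs to every $L^p$ with $p<\infty$ (Theorem \ref{T-Hardy}).

The constant $-1$ has the following origin. Where \eqref{P4} is active we have $y=\psi-bu$, and \eqref{P2} becomes a degenerate parabolic equation for $u$ with zero-order coefficient $1+b_t+Ab$. We use the positivity of this coefficient to correct infeasible controls at a price that is controlled in $L^1(Q)$. Truncating a large control and then correcting it lowers the cost. For the converse we add multipliers that live on a sequence of scales around a zero of $b$.

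Section 2 collects the auxiliary results. Existence and optimality conditions are proved in Section 3, and the necessity of \eqref{crit} in Section 4.

\section{Some auxiliary results}

\subsection{The state equation and its linearization}

We write $V=H_0^1(\Omega)$, $s^\pm=\max\{\pm s,0\}$ and $\|\cdot\|_p$ for the norm of $L^p(Q)$. We also put
$$
P=\frac{\partial}{\partial t}+A,\qquad P^*=-\frac{\partial}{\partial t}+A,\qquad Q_T=\Omega\times(0,T],\qquad\partial_pQ=\bar Q\setminus Q_T.
$$
Thus \eqref{P3} says that $y(x,t)=y_0(x)$ on $\partial_pQ$. Inequalities involving $P$ are understood in the sense of distributions in $Q$, and $dxdt$ is usually omitted. The following two hypotheses are in force throughout.

\medskip
\noindent$(H1)$ The matrix $(a_{ij})$ is symmetric and uniformly elliptic, and $a_{ij}\in L^\infty(\Omega)$.

\noindent$(H2)$ $f\in C^2(\mathbb R)$, $f(0)=0$ and $f'\ge-\Lambda$ for some $\Lambda\ge0$.
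\medskip

For $c\in L^\infty(Q)$, let $S_cv$ be the solution $z$ of $Pz+cz=v$ with $z=0$ on $\partial_pQ$. The adjoint $S_c^*$ in $L^2(Q)$ solves the corresponding backward problem. We use the following classical facts (see \cite[Chapter III]{LSU} and \cite{Aronson}). If $p>1+N/2$, then $S_c$ and $S_c^*$ are bounded from $L^p(Q)$ into $C^{0,\alpha}(\bar Q)$ for some $\alpha>0$. Moreover,
\begin{equation}\label{pos}
S_cv\ge\exp(-T\|c\|_\infty)S_0v\ge0\quad\text{for } v\ge0.
\end{equation}
The semigroup $\mathcal T(s)$ generated by $-A$ is strongly continuous on $C_0(\Omega)$, and its kernel satisfies
\begin{equation}\label{upper}
0\le H(x,\xi,s)\le Cs^{-N/2}\exp\Big(-\frac{|x-\xi|^2}{Cs}\Big).
\end{equation}
For each $x_0\in\Omega$ there are $c_0,s_0>0$ such that
\begin{equation}\label{lower}
H(x_0,\xi,s)\ge c_0s^{-N/2}\quad\text{if } 0<s\le s_0,\ |\xi-x_0|\le2\sqrt s.
\end{equation}
In particular, $S_c1>0$ on $Q_T$.

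\begin{lemma}\label{L-state}
For every $u\in L^2(Q)$, equation \eqref{P2}--\eqref{P3} has a unique solution $y_u\in H^1(Q)\cap L^2(0,T;V)$ with $f(y_u)\in L^2(Q)$. The mapping $u\mapsto y_u$ is of class $C^2$ from $L^\infty(Q)$ into $C(\bar Q)$. It takes weakly star convergent sequences to uniformly convergent ones.
\end{lemma}
\begin{proof}
The first assertion and the estimate $\|y_u\|_\infty\le C(\|u\|_\infty+\|y_0\|_{L^\infty(\Omega)})$ are contained in \cite[Theorem 2.1 and Lemma 2.2]{CW}. We have $y_u=\mathcal T(\cdot)y_0+S_0(u-f(y_u))$. The other assertions follow from this identity by the implicit function theorem in $C(\bar Q)$ and the Arzel\`a--Ascoli theorem.
\end{proof}

The next lemma is a form of the well-known $L^1$-contraction property (cf.\ \cite{BrS}). Put
$$
\varrho(t)=\exp(-(\Lambda+1)t),\qquad \vartheta=\exp((\Lambda+1)T).
$$

\begin{lemma}\label{L-Kato}
Let $u_i\in L^2(Q)$ and $y_i=y_{u_i}$ for $i=1,2$. Then
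$$
\int_Q\varrho\,(y_2-y_1)^+\le\int_{\{y_2>y_1\}}\varrho\,(u_2-u_1).
$$
In particular, $y_2\le y_1$ whenever $u_2\le u_1$ a.e. on $\{y_2>y_1\}$.
\end{lemma}
\begin{proof}
Let $z=y_2-y_1$, $\theta_n(s)=\min\{ns^+,1\}$ and $\Theta_n(s)=\int_0^s\theta_n$. Test the equation for $z$ with $\varrho\,\theta_n(z)$. The elliptic term and the term at $t=T$ are nonnegative, so $(H2)$ gives
$$
(\Lambda+1)\int_Q\varrho\,\Theta_n(z)-\Lambda\int_Q\varrho\,z\,\theta_n(z)\le\int_Q\varrho\,(u_2-u_1)\theta_n(z).
$$
Now let $n\to\infty$.
\end{proof}

\subsection{The degenerate constraint}

Put $G(u)=y_u+bu-\psi$. A control $u\in L^2(Q)$ is called \emph{feasible} if $G(u)\le0$ a.e. in $Q$. Our hypotheses on the constraint are as follows.

\medskip
\noindent$(H3)$ $\psi\in H^1(Q)$, $P\psi$ is bounded from below, and $\psi>y_0$ on $Z\cap\partial_pQ$.

\noindent$(H4)$ There are $b_0>0$ and $\delta\in(0,1]$ such that $\beta:=\min\{b,b_0\}$ belongs to $H^1(Q)$ and $P\beta\ge\delta-1$.
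\medskip

Compatibility assumptions between the bound and the operator are also used in \cite{CV}. Hypothesis $(H4)$ is the weak form of \eqref{crit}. If it holds for $b$, then it holds for $b+\varepsilon$, $\varepsilon>0$, with $b_0+\varepsilon$, $\beta+\varepsilon$ and the same $\delta$.

\begin{example}\label{Ex}{\rm
(a) If $\min_{\bar Q}b>0$ or $b\equiv0$, then $(H4)$ holds with a constant $\beta$.

(b) Let $a_{ij}\in C^1(\bar\Omega)$ and let $b\in C^2(\bar Q)$ satisfy \eqref{crit}. Then $(H4)$ holds. Indeed, by compactness there are $b_0>0$ and $\delta\in(0,1]$ with $Pb\ge\delta-1$ on $\{b\le b_0\}$. Approximate $\min\{s,b_0\}$ uniformly by smooth concave functions $\Theta$ with $0\le\Theta'\le1$ and $\Theta'=0$ on $[b_0,\infty)$. Then
$$
P\Theta(b)=\Theta'(b)Pb-\Theta''(b)\sum_{i,j}a_{ij}D_ibD_jb\ge\delta-1,
$$
and this inequality passes to the limit.}
\end{example}

Hypothesis $(H4)$ enters only through the following maximum principle. It plays the role of the sign condition on the zero-order coefficient in the theory of degenerate equations \cite{OR}.

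\begin{lemma}\label{L-barrier}
Suppose that $(H4)$ holds. Let $k,\lambda\ge0$, $w\in H^1(Q)$ and $h\in L^2(Q)$ satisfy $Pw\le h$ in $Q$, $w\le k\beta$ on $\partial_pQ$ in the sense of traces, and
\begin{equation}\label{sub}
w+b\,(h-\lambda w-k)\le0\quad\text{a.e. on }\{w>0\}.
\end{equation}
Then $w\le k\delta^{-1}\exp((\lambda+1/b_0)T)\,\beta$ a.e. in $Q$.
\end{lemma}
\begin{proof}
Put $m(t)=k\delta^{-1}\exp((\lambda+1/b_0)t)$ and $\zeta=w-m\beta$. Then $\zeta^+$ vanishes on $\partial_pQ$, and $(H4)$ gives
$$
P\zeta\le h_1:=h+(1-\delta)m-(\lambda+1/b_0)m\beta.
$$
On $\{\zeta>0\}$ we have $w>m\beta\ge0$. Hence \eqref{sub} forces $b>0$ and $h\le\lambda w+k-m\beta/b$ a.e. on this set. It follows that
$$
h_1\le\lambda\zeta+(k-\delta m)+m\Big(1-\frac\beta b-\frac\beta{b_0}\Big)\le\lambda\zeta\quad\text{a.e. on }\{\zeta>0\},
$$
because $\delta m\ge k$ and $\beta$ equals $b$ or $b_0$ at each point. Testing $P\zeta\le h_1$ with $\zeta^+$ on $\Omega\times(0,t)$ and using Gronwall's inequality, we get $\zeta^+=0$.
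\end{proof}

Suppose that $(H3)$ and $(H4)$ hold. Let $k_f=\max\{|f(s)|:|s|\le\|\psi\|_\infty+1\}$. Since $\beta>0$ on the compact set $\partial_pQ\cap\{y_0\ge\psi\}$, we can fix $k>0$ such that
\begin{equation}\label{k}
P\psi\ge k_f-k\quad\text{in }Q,\qquad y_0\le\psi+k\beta\quad\text{on }\partial_pQ.
\end{equation}
Define
$$
M_0=k\delta^{-1}\exp((\Lambda+1/b_0)T).
$$
The next lemma says that a bounded control can be made feasible without lowering it past the fixed level $-M_0$. For $b\equiv0$, estimate \eqref{LS} corresponds to the Lewy--Stampacchia inequality for obstacle problems \cite{LS}.

\begin{lemma}\label{L-corr}
Suppose that $(H3)$ and $(H4)$ hold.

\noindent$(a)$ Every feasible $u\in L^2(Q)$ satisfies $y_u\le\psi+M_0\beta$.

\noindent$(b)$ For every $v\in L^\infty(Q)$ there is a feasible control $\tilde u$ with
\begin{equation}\label{LS}
\min\{v,-M_0\}\le\tilde u\le v
\end{equation}
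such that every feasible $u\in L^2(Q)$ with $u\le v$ satisfies
\begin{equation}\label{L1}
y_u\le y_{\tilde u},\qquad\|y_{\tilde u}-y_u\|_1+\|v-\tilde u\|_1\le\vartheta\|v-u\|_1.
\end{equation}
\end{lemma}
\begin{proof}
$(a)$ The function $w=y_u-\psi$ satisfies $Pw\le h:=u-f(y_u)+k-k_f$. On $\{w>0\}$ we have $-f(y_u)\le k_f+\Lambda w$, and therefore
$$
w+b(h-\Lambda w-k)\le w+bu\le0.
$$
Lemma \ref{L-barrier} with $\lambda=\Lambda$ gives the assertion.

$(b)$ Let $\varepsilon>0$ with $\varepsilon\|v\|_\infty\le1$. Put $b_\varepsilon=b+\varepsilon$, $\psi_\varepsilon=\psi+\varepsilon\|v\|_\infty$ and
$$
F_\varepsilon(y)=\min\Big\{v,\frac{\psi_\varepsilon-y}{b_\varepsilon}\Big\}.
$$
This expression is nonincreasing and $\varepsilon^{-1}$-Lipschitz in $y$. For $\mu>\Lambda$, the energy estimate shows that $u\mapsto y_u$ has Lipschitz constant $(\mu-\Lambda)^{-1}$ in the norm $\|\exp(-\mu t)\,\cdot\,\|_2$. Thus $u\mapsto F_\varepsilon(y_u)$ is a contraction of $L^2(Q)$ for large $\mu$. Let $u_\varepsilon$ be its fixed point and $y_\varepsilon$ the associated state.

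We have $y_\varepsilon+b_\varepsilon u_\varepsilon\le\psi_\varepsilon$. The proof of $(a)$ applies to $(b_\varepsilon,\psi_\varepsilon)$ with the same $k$, $k_f$ and $\delta$, and yields $y_\varepsilon\le\psi_\varepsilon+M_0b_\varepsilon$. Consequently,
$$
\min\{v,-M_0\}\le u_\varepsilon\le v.
$$
Along a sequence $\varepsilon\to0$, the controls $u_\varepsilon$ converge weakly star to some $\tilde u$, and $y_\varepsilon\to y_{\tilde u}$ uniformly by Lemma \ref{L-state}. Hence $\tilde u$ is feasible and satisfies \eqref{LS}.

Now let $u\le v$ be feasible. Then $y_u+b_\varepsilon u\le\psi_\varepsilon$, so that
\begin{equation}\label{order}
u\le F_\varepsilon(y_u)\le F_\varepsilon(y_\varepsilon)=u_\varepsilon\quad\text{a.e. on }\{y_u\ge y_\varepsilon\}.
\end{equation}
Lemma \ref{L-Kato} gives $y_u\le y_\varepsilon$. A second application of that lemma, together with \eqref{order}, gives $\int_Q\varrho(y_\varepsilon-y_u)\le\int_Q\varrho(u_\varepsilon-u)$. Equivalently,
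$$
\int_Q\varrho\,(y_\varepsilon-y_u)+\int_Q\varrho\,(v-u_\varepsilon)\le\int_Q\varrho\,(v-u).
$$
We let $\varepsilon\to0$ and use $\vartheta^{-1}\le\varrho\le1$ to obtain \eqref{L1}.
\end{proof}

The analysis in \cite{KK} is based on the surjectivity of the linearized constraint onto $L^\infty(Q)$. The following weighted version survives when $Z\ne\emptyset$.

\begin{lemma}\label{L-surj}
Suppose that $(H4)$ holds. For all $c,r\in L^\infty(Q)$ there is $v\in L^\infty(Q)$ such that $S_cv+bv=br$.
\end{lemma}
\begin{proof}
Let $b_\varepsilon=b+\varepsilon$, $z_\varepsilon=S_{c+1/b_\varepsilon}r$ and $v_\varepsilon=r-z_\varepsilon/b_\varepsilon$. Then $S_cv_\varepsilon+b_\varepsilon v_\varepsilon=b_\varepsilon r$. Apply Lemma \ref{L-barrier} to the coefficient $b_\varepsilon$, with $w=\pm z_\varepsilon$, $h=Pw$, $k=\|r\|_\infty$ and $\lambda=\|c\|_\infty$. We obtain $|z_\varepsilon|\le Cb_\varepsilon$ with $C$ independent of $\varepsilon$. So $v_\varepsilon$ is bounded in $L^\infty(Q)$, and any weak star limit as $\varepsilon\to0$ is a solution.
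\end{proof}

\section{Existence of bounded optimal controls and regular multipliers}

We need two hypotheses on the cost. All bounds in them are uniform in $(x,t)\in Q$.

\medskip
\noindent$(H5)$ $L$ is a Carath\'eodory function of class $C^2$ in $(y,u)$, and $L(\cdot,\cdot,0,0)\in L^1(Q)$. Its first and second derivatives in $(y,u)$ are bounded and Lipschitz in $(y,u)$ on bounded subsets of $\mathbb R^2$.

\noindent$(H6)$ $L$ is bounded from below and $L_{uu}\ge\gamma>0$. For every $R>0$ there is $C(R)>0$ such that
$$
L_y\le C(R)\ \text{ if } y\le R,\qquad L_y\ge-C(R)\ \text{ if } y\ge-R,\qquad|L_u|\le C(R)\ \text{ if }|u|\le R.
$$

Both hold for $L=\frac\nu2(y-y_d)^2+\frac\gamma2(u-u_d)^2$ with $\nu\ge0$ and $y_d,u_d\in L^\infty(Q)$. Under $(H6)$, the reduced cost $j(u)=J(y_u,u)$ is defined on $L^2(Q)$ with values in $(-\infty,+\infty]$.

For tracking problems without constraints, boundedness of optimal controls in $L^2(Q)$ was proved in \cite{CW}. The following theorem gives it under the constraint \eqref{P4}.

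\begin{theorem}\label{T-exist}
Suppose that $(H1)$--$(H6)$ hold. Then problem \eqref{P1}--\eqref{P4} has a globally optimal control in $L^\infty(Q)$. Its globally optimal controls are exactly the minimizers of $j$ among all feasible controls in $L^2(Q)$. They satisfy $\|\bar u\|_\infty\le M$, where $M$ depends on $b$ only through the numbers $\delta,b_0$ in $(H4)$ and $k$ in \eqref{k}.
\end{theorem}
\begin{proof}
\textbf{Step 1.} \textit{Choice of constants.} Let $R_0=\max\{M_0,\|\psi\|_\infty+M_0b_0\}$ and $C_0=C(R_0)$. By Lemma \ref{L-corr}$(a)$, the state of every feasible control is at most $R_0$. Choose $M_1\ge M_0$ with
$$
\gamma M_1\ge C_0+\vartheta C_0+1.
$$
Let $R_1>0$ be such that the state of the constant control $-M_1$ is at least $-R_1$, and put $C_1=C(R_1)$. Finally choose $M\ge M_1$ with
$$
\gamma M\ge C_0+\vartheta C_1+1.
$$

\noindent\textbf{Step 2.} \textit{Truncation and correction.} Let $u\in L^2(Q)$ be feasible with $j(u)<\infty$, and put $y=y_u$ and
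$$
d_+=\|(u-M)^+\|_1,\qquad d_-=\|(u+M_1)^-\|_1.
$$
Let $u_1=\min\{u,M\}$ and $y_1=y_{u_1}$. By Lemma \ref{L-Kato},
\begin{equation}\label{e1}
y_1\le y,\qquad\|y-y_1\|_1\le\vartheta d_+.
\end{equation}
Since $b\ge0$, the control $u_1$ is feasible. Apply Lemma \ref{L-corr}$(b)$ to $v=\max\{u_1,-M_1\}\ge u_1$. We get a feasible control $\tilde u$ with $-M_1\le\tilde u\le M$, whose state $\tilde y$ satisfies
\begin{equation}\label{e2}
y_1\le\tilde y,\qquad-R_1\le\tilde y\le R_0,\qquad\|\tilde y-y_1\|_1+\|v-\tilde u\|_1\le\vartheta d_-.
\end{equation}

\noindent\textbf{Step 3.} \textit{Comparison of costs.} We suppress the variables $(x,t)$. From $(H6)$, \eqref{e1} and \eqref{e2},
$$
L(\tilde y,\tilde u)-L(y,\tilde u)\le C_0(\tilde y-y)^++C_1(y-\tilde y)^+\le C_0(\tilde y-y_1)+C_1(y-y_1).
$$
By \eqref{LS}, $\tilde u\ge-M_0$ wherever $\tilde u<v$. Since $L_u(y,s)\ge L_u(y,-M_0)\ge-C_0$ for $s\ge-M_0$, we have
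$$
L(y,\tilde u)-L(y,v)\le C_0(v-\tilde u).
$$
Finally, $|L_u(y,0)|\le C_0$ and $L_{uu}\ge\gamma$ give
$$
L(y,v)-L(y,u)\le-(\gamma M-C_0)(u-M)^+-(\gamma M_1-C_0)(u+M_1)^-.
$$
We add the three inequalities and integrate. By \eqref{e1}, \eqref{e2} and Step 1,
\begin{equation}\label{gain}
j(\tilde u)\le j(u)-d_+-d_-.
\end{equation}

\noindent\textbf{Step 4.} \textit{Conclusion.} Lemma \ref{L-corr}$(b)$ with $v=0$ shows that the set $\Phi_M$ of feasible controls with $\|u\|_\infty\le M$ is nonempty. By Lemma \ref{L-state} it is sequentially weakly star compact. The same lemma, $(H5)$ and the convexity of $L$ in $u$ show that $j$ is sequentially weakly star lower semicontinuous on $\Phi_M$. So $j$ attains its minimum on $\Phi_M$. By \eqref{gain}, every feasible control in $L^2(Q)\setminus\Phi_M$ has a strictly larger cost. This proves all assertions.
\end{proof}

We turn to the multipliers. Let $\bar u$ be locally optimal in the norm of $L^\infty(Q)$, let $\bar y=y_{\bar u}$ and $S=S_{f'(\bar y)}$. As in \cite{KK}, the symbols $g[\cdot]$, $L_y[\cdot]$, etc.\ denote evaluation at $(x,t,\bar y(x,t),\bar u(x,t))$. Let $\mathcal C_0$ be the set of all $v\in L^\infty(Q)$ such that
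\begin{itemize}
\item[$(c_1)$] $\displaystyle\int_Q(L_y[\cdot]Sv+L_u[\cdot]v)\le0$;
\item[$(c_2)$] $Sv+bv\le-\lambda g[\cdot]$ a.e. in $Q$ for some $\lambda>0$.
\end{itemize}
The critical cone $\mathcal C$ is the closure of $\mathcal C_0$ in $L^2(Q)$.

\begin{theorem}\label{T-KKT}
Suppose that $(H1)$--$(H5)$ hold and that $\bar u\in L^\infty(Q)$ is locally optimal. Then there is exactly one pair $(\varphi,e)$, where $\varphi\in L^\infty(Q)$ and $e$ is a finite nonnegative Borel measure on $Q_T$, with the following properties.

\noindent$(i)$ (the adjoint equation) $P^*\varphi+f'(\bar y)\varphi=-L_y[\cdot]-e$ in the sense of transposition, that is,
$$
\int_Q\varphi v=-\int_QL_y[\cdot]Sv-\int_{Q_T}Sv\,de\quad\forall v\in L^\infty(Q).
$$

\noindent$(ii)$ (stationarity in $u$) The measure $be$ has the bounded density $\varphi-L_u[\cdot]$.

\noindent$(iii)$ (complementarity) $(\varphi-L_u[\cdot])g[\cdot]=0$ a.e. in $Q$, and $\bar y=\psi$ $e$-a.e. on $Z$.

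\noindent$(iv)$ (the second-order condition) For all $v\in\mathcal C$ and $z=Sv$,
$$
\int_Q\big(L_{yy}[\cdot]z^2+2L_{yu}[\cdot]zv+L_{uu}[\cdot]v^2+\varphi f''(\bar y)z^2\big)\ge0.
$$
If, in addition, $Z\subset F\times[0,T]$ for a finite set $F$, then $e\in L^1(Q)$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} \textit{Multipliers in $L^\infty(Q)^*$.} The function $\omega=\bar y-\psi+b\|\bar u\|_\infty$ is continuous, and $g[\cdot]\le-\omega^-$. The continuous nonnegative function $S1+b$ vanishes only on $Z\cap\partial_pQ$, where $\omega<0$ by $(H3)$. Hence
$$
G(\bar u)+G'(\bar u)(-1)\le-\min_{\bar Q}(\omega^-+S1+b)<0.
$$
So the problem of minimizing $j$ subject to $G(u)\le0$ in $L^\infty(Q)$ has $C^2$ data and satisfies the Robinson constraint qualification. We apply \cite[Theorems 3.9 and 3.45]{BS}; see also \cite[Lemma 2.3]{KK}. These results say that the set $\mathcal M$ of all $e^*\in L^\infty(Q)^*$ with
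\begin{equation}\label{KKT}
e^*\ge0,\qquad\langle e^*,g[\cdot]\rangle=0,\qquad j'(\bar u)v+\langle e^*,Sv+bv\rangle=0\quad\forall v\in L^\infty(Q)
\end{equation}
is nonempty, and that
\begin{equation}\label{SOC}
\sup_{e^*\in\mathcal M}\big(j''(\bar u)v^2+\langle e^*,G''(\bar u)v^2\rangle\big)\ge0\quad\forall v\in\mathcal C_0.
\end{equation}

\noindent\textbf{Step 2.} \textit{Assertions $(i)$--$(iii)$.} We bound the multiplier by positivity, as is done for bottleneck constraints in \cite{BT}. Let $e^*\in\mathcal M$ and $d=-L_u[\cdot]-S^*L_y[\cdot]\in L^\infty(Q)$. By \eqref{KKT},
$$
\langle e^*,Sv\rangle+\langle e^*,bv\rangle=\int_Qd\cdot v\quad\forall v\in L^\infty(Q).
$$
Both terms on the left are positive functionals of $v$, so each is bounded in modulus by $\|d\|_\infty\|v\|_1$. They therefore have nonnegative densities $\pi,q\in L^\infty(Q)$, respectively, and $\pi+q=d$.

Put $\varphi=L_u[\cdot]+q=-S^*L_y[\cdot]-\pi$. Let $e$ be the restriction to $Q_T$ of the measure that represents $e^*$ on $C(\bar Q)$. Then $(i)$ holds because $Sv$ is continuous and vanishes on $\partial_pQ$. Taking $v\in C(\bar Q)$ in $\langle e^*,bv\rangle=\int_Qqv$ gives $(ii)$. Next,
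$$
0\le-\int_Qq\,g[\cdot]\le\|b\|_\infty\langle e^*,-g[\cdot]\rangle=0,\qquad0\le\int_{Q_T}\omega^-de\le\langle e^*,-g[\cdot]\rangle=0.
$$
By continuity, $\bar y-\psi\le b\|\bar u\|_\infty$ on all of $\bar Q$. Hence $\omega^-=\psi-\bar y$ on $Z$, and $(iii)$ follows.

\noindent\textbf{Step 3.} \textit{Uniqueness.} Let $(\varphi,e)$ be any pair satisfying $(i)$ and $(ii)$, and put $q=\varphi-L_u[\cdot]$. Given $r\in L^\infty(Q)$, Lemma \ref{L-surj} provides $v\in L^\infty(Q)$ with $Sv=b(r-v)$. The continuous function $Sv$ vanishes on $Z$. By $(ii)$, $q=0$ a.e. on $Z$, and $e$ has the density $q/b$ outside $Z$. Hence $\int_{Q_T}Sv\,de=\int_Qq(r-v)$, and $(i)$ becomes
$$
\int_Qqr=-\int_Q(L_y[\cdot]Sv+L_u[\cdot]v).
$$
The right-hand side does not depend on $(\varphi,e)$. Thus $q$ and $\varphi$ are unique.

Now $(i)$ determines $\int_{Q_T}z\,de$ for $z\in S(L^\infty(Q))$. This space contains the functions $\eta(t)\,s^{-1}\int_0^s\mathcal T(\tau)\phi\,d\tau$, where $s>0$, $\phi\in C_c^\infty(\Omega)$, $\eta\in C^1[0,T]$ and $\eta(0)=0$. It is therefore dense in $C_0(Q_T)$, and $e$ is unique as well.

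\noindent\textbf{Step 4.} \textit{Assertion $(iv)$.} For $v\in\mathcal C_0$ and $z=Sv$ we have $G''(\bar u)v^2=-S(f''(\bar y)z^2)$ and
$$
j''(\bar u)v^2=\int_Q\big(L_{yy}[\cdot]z^2+2L_{yu}[\cdot]zv+L_{uu}[\cdot]v^2-L_y[\cdot]S(f''(\bar y)z^2)\big).
$$
By $(i)$ and Step 3, the expression under the supremum in \eqref{SOC} equals the integral in $(iv)$ for every $e^*\in\mathcal M$. Since $\varphi$ is bounded, this integral is continuous in $v\in L^2(Q)$. So $(iv)$ holds on $\mathcal C$.

\noindent\textbf{Step 5.} \textit{Integrability of $e$.} In view of $(ii)$, it suffices to show that $e(\{x_0\}\times(0,T])=0$ for every $x_0\in\Omega$. For large $n$, let $v_n(x,t)=|B_n|^{-1}\mathbf 1_{B_n}(x)$, where $B_n=B(x_0,1/n)$. Then
$$
\int_{Q_T}Sv_n\,de=\int_Q\pi v_n\le T\|\pi\|_\infty.
$$
On the other hand, \eqref{pos}, \eqref{lower} and $N\ge2$ give, for each $t>0$,
$$
Sv_n(x_0,t)\ge C^{-1}\int_{1/n^2}^{\min\{t,s_0\}}s^{-N/2}ds\to\infty.
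$$
Fatou's lemma completes the proof.
\end{proof}

\section{Necessity of the condition on the zero set}

In this section $f=0$, $y_0=0$ and $S=S_0$. We consider the linear-quadratic problem
\begin{equation}\label{LQ}
j(u)=\frac12\int_Q(u-u_d)^2\to\inf,\qquad u\in L^\infty(Q),\qquad G(u)=Su+bu-\psi\le0.
\end{equation}
For $u_d\in L^\infty(Q)$ it satisfies $(H2)$, $(H5)$ and $(H6)$.

\begin{lemma}\label{L-non}
Suppose that $(H3)$ holds and $u_d\in L^\infty(Q)$. Then some constant control $\hat u$ satisfies $\max_{\bar Q}G(\hat u)<0$. Suppose further that $\bar u\in L^p(Q)\setminus L^\infty(Q)$, $1+N/2<p<\infty$, is feasible, that $S\bar u\le\psi$ on $Z$, and that
\begin{equation}\label{VI}
\int_Q(u_d-\bar u)(u-\bar u)\le0\quad\text{for all feasible } u\in L^\infty(Q).
\end{equation}
Then \eqref{LQ} has no locally optimal solution, and every minimizing sequence converges to $\bar u$ in $L^2(Q)$.
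\end{lemma}
\begin{proof}
We have $G(-n)=-n(S1+b)-\psi$, and $\psi>0$ wherever $S1+b=0$. By compactness, $\hat u=-n$ with $n$ large satisfies $G(\hat u)\le-\eta$ for some $\eta>0$.

For $u_n=\max\{\bar u,-n\}$ we have
$$
G(u_n)\le S(u_n-\bar u)+(S\bar u-\psi-nb)^+.
$$
The first term tends to zero uniformly because $u_n\to\bar u$ in $L^p(Q)$. So does the second, by Dini's theorem. Since $G$ is monotone, $u_n'=\min\{u_n,n\}$ satisfies $G(u_n')\le\eta_n$ with numbers $0<\eta_n\to0$. The controls $(\eta u_n'+\eta_n\hat u)/(\eta+\eta_n)$ are bounded and feasible, and they converge to $\bar u$ in $L^2(Q)$.

By \eqref{VI}, every bounded feasible $u$ satisfies $j(u)\ge j(\bar u)+\frac12\|u-\bar u\|_2^2$. Hence the infimum in \eqref{LQ} equals $j(\bar u)$, minimizing sequences converge to $\bar u$, and the infimum is not attained. As the problem is convex, it has no local solution either.
\end{proof}

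\begin{theorem}\label{T-nec}
Suppose that $(H1)$ holds with $a_{ij}\in C^1(\bar\Omega)$ and that $0\le b\in C^2(\bar Q)$. Assume that there is a point $z_0=(x_0,t_0)\in Q$ with
$$
b(z_0)=0,\qquad\Big(\frac{\partial b}{\partial t}+Ab\Big)(z_0)\le-1.
$$
Then there are $u_d\in C(\bar Q)$ and $\psi\in C(\bar Q)\cap H^1(Q)$, with $P\psi\in C(\bar Q)$ and $\psi=1$ on $\partial_pQ$, for which problem \eqref{LQ} has no locally optimal solution.
\end{theorem}
\begin{proof}
We use the familiar device of summing rescaled cut-off functions with weights $1/n$ (see, e.g., \cite[Section 2.2]{CW}). The main task is to match this sum with the potential of a nonnegative multiplier carried by the active set.

\noindent\textbf{Step 1.} \textit{Geometry near $z_0$.} We may assume that $x_0=0$. Put $\rho(x,t)=(|x|^4+(t-t_0)^2)^{1/4}$. Since $z_0$ is an interior minimum point of $b$, the first derivatives of $b$ vanish there. Thus
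$$
b=\frac12\sum_{i,j}D_{ij}b(z_0)x_ix_j+o(\rho^2),\qquad\sum_{i,j}a_{ij}(0)D_{ij}b(z_0)\ge1.
$$
After a rotation we may assume that $D_{22}b(z_0)>0$. Define
$$
q=b-\sigma x_1^2,\qquad\sigma=\frac{-1-Pb(z_0)}{2a_{11}(0)}\ge0.
$$
Then
\begin{equation}\label{q}
Pq(z_0)=-1,\qquad|q|\le C\rho^2,\qquad|\nabla q|\le C\rho.
\end{equation}
Write $x=(x_1,x')$ and let $\xi'=(1,0,\dots,0)\in\mathbb R^{N-1}$. Given $\tau\in(0,1/2)$ and radii $r_n$ with $r_{n+1}\le r_n/4$, put $\theta_n=\tau n^{-1/2}$ and
$$
B_n=\{(x,t):\ |x_1|<\theta_nr_n,\ |x'-r_n\xi'|<\tau r_n,\ r_n^2<t-t_0<2r_n^2\}.
$$
On $B_n$ we have $|x|\le2r_n$ and $r_n\le\rho\le3r_n$, so these sets are disjoint. We fix $\tau$ and then $r_1$ so small that $\{\rho\le3r_1\}\subset Q$, that $2r_1^2\le s_0$ with $s_0$ from \eqref{lower}, that $|Pq+1|\le1/2$ on $\{\rho\le2r_1\}$, and that
\begin{equation}\label{bsize}
C^{-1}r_n^2\le b\le Cr_n^2\quad\text{on } B_n.
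\end{equation}
Here and below, $C$ is independent of $n$ and of the choice of $r_2,r_3,\dots$

\noindent\textbf{Step 2.} \textit{A multiplier on each scale.} Choose $\eta_n,\omega_n\in C_c(B_n)$ with values in $[0,1]$ such that $\int_Q\eta_n\ge|B_n|/2$ and $\omega_n=1$ on the support of $\eta_n$. Put $e_n=\theta_n^{-1}r_n^{-2}\eta_n$ and $\pi_n=S^*e_n\in C(\bar Q)$, that is,
$$
\pi_n(x,t)=\int_t^T\!\!\int_\Omega H(x,\xi,s-t)e_n(\xi,s)\,d\xi ds.
$$
Note that $C^{-1}r_n^N\le\|e_n\|_1\le Cr_n^N$. We claim that
\begin{equation}\label{pin}
c_n:=\pi_n(z_0)\ge C^{-1},\qquad0\le\pi_n\le C\min\{1,(r_n/\rho)^N\}.
\end{equation}
The first estimate follows from \eqref{lower}. By \eqref{upper}, the integral of $H(x,\cdot,s-t)$ over the slab $\{|\xi_1|<\theta_nr_n\}$ is at most $C\theta_nr_n(s-t)^{-1/2}$. Integrating in $s$ over an interval of length at most $r_n^2$ gives $\pi_n\le C$. If $\rho(x,t)\ge6r_n$ and $(\xi,s)\in B_n$ with $s>t$, then \eqref{upper} gives $H(x,\xi,s-t)\le C\rho(x,t)^{-N}$. This proves \eqref{pin}.

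By continuity we can choose the radii $r_{n+1}\le r_n/4$ inductively so that
\begin{equation}\label{radii}
|\pi_n-c_n|\le2^{-n}\ \text{ on }\{\rho\le r_{n+1}\},\qquad|Pq+1|\le2^{-n}\ \text{ on }\{\rho\le2r_n\}.
\end{equation}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put $\chi_n=\chi(\rho/r_n)$. Then
\begin{equation}\label{sum}
\sum_{n\ge1}|\pi_n-c_n\chi_n|\le C\quad\text{on }\bar Q.
\end{equation}
Indeed, all terms vanish at $z_0$. At any other point, $r_{l+1}<\rho\le r_l$ for some $l\ge0$, where $r_0=\infty$. The terms with $n<l$ are at most $2^{-n}$ by \eqref{radii}. By \eqref{pin}, those with $n\in\{l,l+1\}$ are at most $C$, and those with $n\ge l+2$ are at most $C4^{-(n-l-1)N}$.

\noindent\textbf{Step 3.} \textit{The unbounded control.} Define
$$
K=\sum_{n\ge1}\frac{c_n}n\chi_n,\qquad w=Kq,\qquad\bar u=-K+\sum_{n\ge1}\omega_n\frac{\sigma Kx_1^2}{b}.
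$$
The series for $K$ converges in every $L^p(Q)$ with $p<\infty$. By \eqref{pin}, $K\to\infty$ at $z_0$, and $K\le C\log(1+n)$ on $B_n$. In the last series the terms are continuous and have disjoint supports. By \eqref{bsize}, the $n$-th term is at most $Cn^{-1}\log(1+n)$. Hence
\begin{equation}\label{uK}
\bar u+K\in C(\bar Q).
\end{equation}

By \eqref{q}, the functions $\chi_nq$ are of size $O(r_n^2)$, have uniformly bounded first derivatives, and are supported in $\{\rho\le2r_n\}$. So the series for $w$ converges in $C(\bar Q)\cap H^1(Q)$, and $w(z_0)=0$. Furthermore,
$$
P(\chi_nq)+\chi_n=\chi_n(Pq+1)+\Big(qP\chi_n-2\sum_{i,j}a_{ij}D_i\chi_nD_jq\Big).
$$
The first term on the right has modulus at most $2^{-n}$. The terms in large parentheses are continuous, uniformly bounded, and supported in the disjoint shells $\{r_n\le\rho\le2r_n\}$. After multiplication by $c_n/n$ the series converges uniformly. Therefore
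\begin{equation}\label{wK}
Pw+K\in C(\bar Q).
\end{equation}

\noindent\textbf{Step 4.} \textit{The data.} Let $h\ge0$ be smooth, with $h=0$ on $\{\rho\le3r_1\}$ and $h=1$ on $\partial_pQ$. Put
$$
\psi=S\bar u-w+h,\qquad u_d=\bar u+\sum_{n\ge1}\frac1n(\pi_n+be_n).
$$
Then $\psi\in C(\bar Q)\cap H^1(Q)$ and $\psi=1$ on $\partial_pQ$. By \eqref{uK} and \eqref{wK}, $P\psi=\bar u-Pw+Ph$ is continuous on $\bar Q$. We can write
$$
u_d=(\bar u+K)+\sum_{n\ge1}\frac1n(\pi_n-c_n\chi_n)+\sum_{n\ge1}\frac1nbe_n.
$$
The first series converges uniformly by \eqref{sum}. So does the second, because its terms have disjoint supports and $n^{-1}be_n\le Cn^{-1/2}$. Thus $u_d\in C(\bar Q)$, and the series defining $u_d$ converges in $L^2(Q)$.

\noindent\textbf{Step 5.} \textit{Verification of the assumptions of Lemma \ref{L-non}.} Since $\sigma\ge0$,
$$
G(\bar u)=w+b\bar u-h=-\sigma Kx_1^2\Big(1-\sum_{n\ge1}\omega_n\Big)-h\le0,
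$$
with equality on the support of each $e_n$. On $Z$ we have $q\le0$, and so $S\bar u-\psi=w-h\le0$ there. Finally, every feasible $u$ satisfies
$$
\int_Q(\pi_n+be_n)(u-\bar u)=\int_Qe_n\,(G(u)-G(\bar u))\le0.
$$
Dividing by $n$ and summing, we obtain \eqref{VI}. Lemma \ref{L-non} gives the conclusion.
\end{proof}

\begin{corollary}\label{C-iff}
Suppose that $(H1)$ holds with $a_{ij}\in C^1(\bar\Omega)$ and that $0\le b\in C^2(\bar Q)$. Assume that $Z\subset Q$, or that $b$ is independent of $t$ and positive on $\Gamma$. Then the following assertions are equivalent.

\noindent$(a)$ $b_t+Ab>-1$ on $Z$.

\noindent$(b)$ Problem \eqref{P1}--\eqref{P4} has a globally optimal control in $L^\infty(Q)$ for all $f,y_0,\psi,L$ satisfying $(H2)$, $(H3)$, $(H5)$ and $(H6)$.

\noindent$(c)$ Problem \eqref{LQ} has a locally optimal solution for all $u_d\in C(\bar Q)$ and all $\psi\in C(\bar Q)\cap H^1(Q)$ with $P\psi\in C(\bar Q)$ and $\psi=1$ on $\partial_pQ$.
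\end{corollary}
\begin{proof}
Example \ref{Ex}(b) and Theorem \ref{T-exist} give $(a)\Rightarrow(b)$, and $(c)$ is a special case of $(b)$. If $(a)$ fails, then under either assumption on $b$ it fails at a point of $Q$. Theorem \ref{T-nec} then shows that $(c)$ fails.
\end{proof}

The data in Theorem \ref{T-nec} are only continuous. For the model coefficient $\kappa|x|^2$, the threshold stays the same when $u_d$ is Lipschitz and $\psi$ is of class $C^2$.

\begin{theorem}\label{T-Hardy}
Let $N\in\{2,3\}$, let $\Omega$ be the unit ball and $A=-\Delta$.

\noindent$(a)$ If $b=\kappa|x|^2$ with $0<\kappa<1/(2N)$, then $(H4)$ holds. Hence Theorems \ref{T-exist} and \ref{T-KKT} apply under their remaining hypotheses, and $e\in L^1(Q)$.

\noindent$(b)$ Let $b=\kappa|x|^2$ with $\kappa\ge1/(2N)$, or let $b\in C(\bar\Omega)$ satisfy $b(0)=0$ and $b\ge|x|^2/2$. Then there are a Lipschitz function $u_d$ and a function $\psi\in C^2(\bar Q)$ satisfying $(H3)$ for which \eqref{LQ} has no locally optimal solution.
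\end{theorem}
\begin{proof}
Assertion $(a)$ follows from $Pb=-2N\kappa$, Example \ref{Ex}(b) and $Z=\{0\}\times[0,T]$. We prove $(b)$.

\noindent\textbf{Step 1.} \textit{Radial profiles.} For $\theta\in[0,N-2]$ put $\kappa_\theta=[(2-\theta)(N-\theta)]^{-1}$. We distinguish two cases.

\textit{Case 1.} If $N=3$ and $b=\kappa|x|^2$ with $1/6\le\kappa<1/2$, choose $\theta\in[0,1)$ with $\kappa_\theta=\kappa$.

\textit{Case 2.} Otherwise choose $\theta=N-2$. Then $b\ge\kappa_\theta|x|^2$.

\noindent Define
$$
U=\frac{|x|^{-\theta}-1}\theta\quad(U=-\log|x|\ \text{ if }\theta=0),\qquad Y=\kappa_\theta|x|^2U.
$$
Then $U\ge0$ and $U\in L^p(\Omega)$ for $p<3$. The function $Y$ is Lipschitz, vanishes at $0$ and on $\Gamma$, and satisfies $Y\le bU$, with equality in Case 1. A direct computation gives $\Delta Y=U+c_\theta$ with a constant $c_\theta$.

The measure $E=-\Delta U$ has the density $(1-\theta)|x|^{-\theta-2}$ in Case 1. In Case 2 it is a positive multiple of the Dirac mass at $0$. In both cases $bE$ has the density $\nu(\theta U+1)$, where $\nu=\kappa_\theta(N-2-\theta)$.

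\noindent\textbf{Step 2.} \textit{The data.} Let $0\le m\in C_c^\infty(0,T)$ with $m\not\equiv0$. Let $0\le h\in C^\infty[0,T]$ with $h(0)=1$ and $hm=0$. Put
$$
\bar u=-mU,\qquad\psi=S\bar u-mY+h,\qquad u_d=\frac{S^*(m'U)+\nu m}{1+\nu\theta}.
$$
From $\Delta Y=U+c_\theta$ we obtain
$$
\psi=h+S(c_\theta m-m'Y),\qquad S^*(m'U)=-m'Y-S^*(c_\theta m'+m''Y).
$$
On the right-hand sides, the arguments of $S$ and $S^*$ are Lipschitz together with all their time derivatives, and they vanish near $t=0$ and $t=T$. By the Schauder estimates \cite[Chapter IV]{LSU}, their images belong to $C^2(\bar Q)$. Hence $\psi\in C^2(\bar Q)$ and $u_d$ is Lipschitz. Since $Z\cap\partial_pQ=\{(0,0)\}$ and $\psi(0,0)=1$, hypothesis $(H3)$ holds.

\noindent\textbf{Step 3.} \textit{Verification of the assumptions of Lemma \ref{L-non}.} We have $G(\bar u)=m(Y-bU)-h\le0$, and $S\bar u-\psi=-h\le0$ on $Z$. Let $u\in L^\infty(Q)$ be feasible, and put $v=u-\bar u$ and $z=Sv$. Then $z\in L^2(0,T;H^2(\Omega)\cap V)\cap H^1(Q)$, and integration by parts gives
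$$
\int_Q\big(mU+S^*(m'U)\big)v=\int_QmU(z_t-\Delta z)+\int_Qm'Uz=\int_0^Tm\int_\Omega z\,dE\,dt.
$$
Since $(1+\nu\theta)(u_d-\bar u)=mU+S^*(m'U)+\nu m(\theta U+1)$, it follows that
$$
(1+\nu\theta)\int_Q(u_d-\bar u)v=\int_0^Tm\int_\Omega z\,dE\,dt+\int_Q\nu m(\theta U+1)v.
$$
In Case 1 the right-hand side equals $\int_0^Tm\int_\Omega(G(u)-G(\bar u))\,dE\,dt$. This is nonpositive because $mG(\bar u)=0$. In Case 2 we have $\nu=0$, and the right-hand side is a positive multiple of $\int_0^Tm(t)(Su-\psi)(0,t)\,dt$. This is nonpositive because $Su-\psi\le b\|u\|_\infty$ on $\bar Q$ and $b(0)=0$. So \eqref{VI} holds, and Lemma \ref{L-non} applies.
\end{proof}

\begin{remark}{\rm
In the setting of Theorem \ref{T-Hardy}, the coefficient $b=|x|^s$ satisfies $(H4)$ for $s>2$ and falls under assertion $(b)$ for $0<s\le2$. Assertion $(b)$ also covers $b=1/(1-\log|x|)$, for which $1/b\in L^p(Q)$ for all $p<\infty$. Thus no condition $1/g_u\in L^p(Q)$ with finite $p$ guarantees solvability in $L^\infty(Q)$.}
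\end{remark}

\begin{remark}{\rm
If $Z=\emptyset$, then Theorem \ref{T-KKT}$(ii)$ gives $e\in L^\infty(Q)$, as in \cite[Theorem 3.1]{KK}. That theorem allows nonlinear $g$ and either sign of $g_u$. Here $g$ is affine and $g_u\ge0$, but $g_u$ may vanish and the existence of a bounded solution is proved as well. We do not know whether \eqref{crit} is necessary at zeros with $t=T$ when $b$ depends on time, or whether it remains necessary for every $b$ when the data are required to be smooth.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aronson} D.G. Aronson, {\it Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), 607--694.

\bibitem{BC} J. Becerril and K. Cortez, {\it Nondegeneracy conditions for control problems with nonregular mixed constraints}, arXiv:2608.13834, 2026.

\bibitem{BT} M. Bergounioux and F. Tr\"oltzsch, {\it Optimal control of semilinear parabolic equations with state-constraints of bottleneck type}, ESAIM Control Optim. Calc. Var., 4 (1999), 595--608.

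\bibitem{BS} J.F. Bonnans and A. Shapiro, {\it Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BrS} H. Br\'ezis and W.A. Strauss, {\it Semi-linear second-order elliptic equations in $L^1$}, J. Math. Soc. Japan, 25 (1973), 565--590.

\bibitem{CMR} E. Casas, M. Mateos and A. R\"osch, {\it New second order sufficient optimality conditions for state constrained parabolic control problems}, arXiv:2401.17621, 2024.

\bibitem{CMV} E. Casas, M. Mateos and B. Vexler, {\it New regularity results and improved error estimates for optimal control problems with state constraints}, ESAIM Control Optim. Calc. Var., 20 (2014), 803--822.

\bibitem{CW} E. Casas and D. Wachsmuth, {\it A note on existence of solutions to control problems of semilinear partial differential equations}, SIAM J. Control Optim., 61 (2023), 1095--1112.

\bibitem{CV} C. Christof and B. Vexler, {\it New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints}, ESAIM Control Optim. Calc. Var., 27 (2021), article 4.

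\bibitem{DO} A.V. Dmitruk and N.P. Osmolovskii, {\it Local minimum principle for an optimal control problem with a nonregular mixed constraint}, arXiv:2202.01707, 2022.

\bibitem{Khanh} H. Khanh, {\it Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints}, arXiv:2612.34185, 2026.

\bibitem{KK} H. Khanh and B.T. Kien, {\it Regularity of multipliers and second-order optimality conditions for semilinear parabolic optimal control problems with mixed pointwise constraints}, arXiv:2306.10295, 2023.

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, {\it Linear and Quasi-linear Equations of Parabolic Type}, AMS, Providence, 1968.

\bibitem{LS} H. Lewy and G. Stampacchia, {\it On the smoothness of superharmonics which solve a minimum problem}, J. Analyse Math., 23 (1970), 227--236.

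\bibitem{NT} I. Neitzel and F. Tr\"oltzsch, {\it On regularization methods for the numerical solution of parabolic control problems with pointwise state constraints}, ESAIM Control Optim. Calc. Var., 15 (2009), 426--453.

\bibitem{OR} O.A. Oleinik and E.V. Radkevich, {\it Second Order Equations with Nonnegative Characteristic Form}, Plenum Press, New York, 1973.

\bibitem{RT} A. R\"osch and F. Tr\"oltzsch, {\it On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints}, SIAM J. Control Optim., 46 (2007), 1098--1115.

\end{thebibliography}
\end{document}
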